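\documentclass[reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb}

\DeclareMathOperator{\E}{{\mathbb E}}
\DeclareMathOperator{\No}{N}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Non-ergodic fractional Ornstein-Uhlenbeck processes: a short proof]{A short proof of the limit theorem for non-ergodic fractional Ornstein-Uhlenbeck processes with periodic mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the least squares estimator for the drift of a non-ergodic fractional Ornstein-Uhlenbeck process with periodic mean and Hurst parameter $H\in(\frac12,1)$. Shevchenko and Woerner showed that it has a normal limit in the periodic components and an independent non-central Cauchy limit in the remaining one. We give a short, self-contained proof of this theorem. Subtracting a random multiple of an exponential from the observed path leaves a solution of the same equation which grows at most linearly. This turns the normal equations into an almost sure expansion of the error, from which strong consistency and the joint limit law both follow. We also recover the rate $\sqrt n$ for periodic functions with mean zero.
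\end{abstract}
\maketitle

\section{Introduction}
The behaviour of drift estimators for the fractional Ornstein-Uhlenbeck equation
\[dX_t=\alpha X_t\,dt+dB^H_t\]
depends on the sign of $\alpha$. Here $B^H$ is a fractional Brownian motion (fBm), the continuous centred Gaussian process with
\[\E[B^H_sB^H_t]=\tfrac12\left(s^{2H}+t^{2H}-|t-s|^{2H}\right).\]
The least squares estimator was studied in \cite{HNu} in the ergodic case $\alpha<0$. In the non-ergodic case $\alpha>0$ its error decays exponentially and has a Cauchy limit. This was proved in \cite{BESO} by Malliavin calculus and in \cite{EEO} by integration by parts. For other explosive models with Gaussian noise see \cite{EE, MRY}.

Seasonal effects lead to the equation
\[dX_t=(L(t)+\alpha X_t)\,dt+\sigma\,dB^H_t,\]
where $L$ is an unknown linear combination of known periodic functions. Its ergodic case is the subject of \cite{DFK, DFW, BESV}. For $\alpha>0$ and $H\in(\frac12,1)$, Shevchenko and Woerner \cite{SW} obtained strong consistency and, as their main result, the joint limit law of all components of the estimator \cite[Theorem 5.3]{SW}. They invert the Gram matrix explicitly and treat the resulting terms one at a time, with the help of estimates for double Skorokhod integrals from \cite{BESO}. A second proof, for $X_0=0$ and $\sigma=1$, is due to Belfadli, Es-Sebaiy and Farah \cite{BEF}, who also consider $H=\frac12$. It keeps the explicit inverse and replaces the Skorokhod integrals by a long chain of integrations by parts \cite[Lemma 4.1]{BEF}. Both proofs pass through joint convergence with an arbitrary functional of $B^H$, and both import covariance limits from \cite{BESO} and \cite{BESV}.

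In this paper we prove the theorem without these steps. We write
\[X_t=\eta e^{\alpha t}+Y_t,\qquad \eta=\lim_{t\to\infty}e^{-\alpha t}X_t.\]
The process $Y$ grows at most linearly \emph{and solves the same equation as $X$}. One application of the chain rule therefore shows that $\int_0^nY_t\,dB^H_t$ grows at most polynomially, which disposes of the double stochastic integral. Next, we scale the rows and the columns of the normal equations differently, so that their matrix tends to a diagonal one and no formula for its inverse is needed. What remains is a Gaussian vector, whose covariances we compute directly. Only the basic properties of Young and Wiener integrals recalled in Section \ref{sec:Setting} are taken from the literature on fBm.

The ingredients have precedents. Splitting an explosive autoregression into an exponential and a process built from future noise is familiar in discrete time, see \cite{Nie, PM}, and the description of the limit as a ratio of late and early noise goes back at least to \cite{And}. The chain rule is applied to $X$ itself in \cite{EEO, BEF}, where terms of order $e^{2\alpha n}$ then have to be cancelled, and to the ergodic process in \cite{BESV}. The gain here comes from applying it to $Y$.

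Sections \ref{sec:Setting} and \ref{sec:Constr} introduce the model and the estimator. In Section \ref{sec:Aux} we derive the almost sure expansion of the error, and in Section \ref{sec:Asympt} we deduce the limit theorems, correcting two constants in the statements of \cite{SW} on the way. Two standard growth bounds are proved in the Appendix.

\section{Setting}\label{sec:Setting}
Fix $H\in(\frac12,1)$ and write $B=B^H$. Let $\phi=(\phi_1,\dots,\phi_p)^T$ consist of bounded measurable $1$-periodic functions which are orthonormal in $L^2([0,1])$, and put $\bar\phi_i:=\int_0^1\phi_i(s)\,ds$. We observe on $[0,n]$ the continuous solution of
\begin{equation}\label{eq:sde}
dX_t=(L(t)+\alpha X_t)\,dt+\sigma\,dB_t,\qquad L=\sum_{i=1}^p\mu_i\phi_i,
\end{equation}
started at $x_0\in\mathbb R$. Here $\sigma>0$ is known, while $\mu\in\mathbb R^p$ and $\alpha>0$ are to be estimated. Throughout, $n\ge2$ is an integer. Constants in almost sure $O(\cdot)$ bounds may depend on the path.

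We use two standard facts about integration. First, if $f$ and $g$ are H\"older continuous of order greater than $\frac12$, then the Riemann-Stieltjes (Young) integral $\int_0^tf\,dg$ exists \cite{You}, and
\begin{equation}\label{eq:parts}
\int_0^tf\,dg+\int_0^tg\,df=f(t)g(t)-f(0)g(0).
\end{equation}
This applies path by path to $B$ and $X$, which are locally H\"older continuous of every order below $H$. In particular, integrands need not be adapted. Second, the Wiener integrals of bounded measurable deterministic functions are jointly centred Gaussian with
\begin{equation}\label{eq:iso}
\E\left[\int_0^nf\,dB\int_0^ng\,dB\right]=\int_0^n\!\!\int_0^nf(s)g(t)\kappa(t-s)\,ds\,dt,
\end{equation}
where $\kappa(u):=H(2H-1)|u|^{2H-2}$, see \cite[Chapter 5]{Nua}. For $f=g=1$ both sides equal $n^{2H}$. The two integrals agree almost surely for deterministic integrands with the above H\"older regularity. As the $\phi_i$ are merely bounded, $\int_0^n\phi_i\,dB$ denotes the Wiener integral, and $\int_0^n\phi_i\,dX$ is defined from it by \eqref{eq:sde}.

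The limit law will be determined by the three Gaussian sequences
\[U_n:=n^{-H}\int_0^n\phi(t)\,dB_t,\qquad V_n:=\int_0^ne^{-\alpha(n-t)}dB_t,\qquad \xi_n:=\int_0^ne^{-\alpha t}dB_t.\]
By \eqref{eq:iso}, the reflection $t\mapsto n-t$ and monotone convergence,
\begin{equation}\label{eq:v}
\E[V_n^2]=\E[\xi_n^2]\ \uparrow\ 2\int_0^\infty e^{-2\alpha s}ds\int_0^\infty e^{-\alpha u}\kappa(u)\,du=\frac{H\Gamma(2H)}{\alpha^{2H}}=:v^2,
\end{equation}
with $v>0$. Almost surely $B_t=O(1+t)$ (Lemma \ref{l:growth}), so by \eqref{eq:parts} the sequence $\xi_n$ converges almost surely to $\xi_\infty:=\alpha\int_0^\infty e^{-\alpha s}B_s\,ds$, and $\xi_\infty\sim\No(0,v^2)$ by \eqref{eq:v}. We put
\[m:=x_0+\int_0^\infty e^{-\alpha s}L(s)\,ds,\qquad \eta:=m+\sigma\xi_\infty,\]
and note that $\eta\ne0$ almost surely. Finally, variation of constants for $X-\sigma B$ gives
\begin{equation}\label{eq:sol}
X_t=\sigma B_t+e^{\alpha t}\left(x_0+\int_0^te^{-\alpha s}\big(L(s)+\alpha\sigma B_s\big)\,ds\right).
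\end{equation}

\section{Construction of the estimator}\label{sec:Constr}
As in \cite{DFW, SW}, the least squares estimator $\hat\vartheta=(\hat\mu,\hat\alpha)$ of $\vartheta=(\mu,\alpha)$ is the solution of the normal equations $Q_n\hat\vartheta=P_n$, where
\[Q_n=\begin{pmatrix}nE_p&a_n\\ a_n^T&b_n\end{pmatrix},\qquad
P_n=\begin{pmatrix}\int_0^n\phi(t)\,dX_t\\[2pt] \int_0^nX_t\,dX_t\end{pmatrix},\]
$E_p$ is the identity matrix, $a_n=\int_0^n\phi(t)X_t\,dt$ and $b_n=\int_0^nX_t^2\,dt$. Thus $Q_n$ is the Gram matrix of $\phi_1,\dots,\phi_p,X$ in $L^2([0,n])$. If it is singular, then the continuous path $X$ is $1$-periodic on $[0,n]$, so that $X_1=x_0$. This has probability zero, because $X_1$ is a non-degenerate normal variable.

\begin{proposition}\label{p:normal}
The scaled error $\Delta_n:=\big(n^{1-H}(\hat\mu-\mu),\,e^{\alpha n}(\hat\alpha-\alpha)\big)$, read as a column vector, satisfies
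\[A_n\Delta_n=\sigma\begin{pmatrix}U_n\\ e^{-\alpha n}\int_0^nX_t\,dB_t\end{pmatrix},\qquad
A_n:=\begin{pmatrix}E_p&n^{-H}e^{-\alpha n}a_n\\ n^{H-1}e^{-\alpha n}a_n^T&e^{-2\alpha n}b_n\end{pmatrix}.\]
\end{proposition}
\begin{proof}
Inserting \eqref{eq:sde} into $P_n$ turns the normal equations into
\begin{align}
n(\hat\mu-\mu)+a_n(\hat\alpha-\alpha)&=\sigma\int_0^n\phi(t)\,dB_t,\label{eq:row}\\
a_n^T(\hat\mu-\mu)+b_n(\hat\alpha-\alpha)&=\sigma\int_0^nX_t\,dB_t.\nonumber
\end{align}
Multiply the first line by $n^{-H}$ and the second by $e^{-\alpha n}$.
\end{proof}

\section{Auxiliary convergence results}\label{sec:Aux}
The system in Proposition \ref{p:normal} depends on $X$ through three quantities. One decomposition of the path handles all of them.

\begin{lemma}\label{l:path}
Almost surely,
\[a_n=O(e^{\alpha n}),\qquad b_n=\frac{\eta^2}{2\alpha}e^{2\alpha n}+O(ne^{\alpha n}),\qquad
\int_0^nX_t\,dB_t=\eta e^{\alpha n}V_n+O(n^3).\]
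\end{lemma}
\begin{proof}
Let $Y_t:=X_t-\eta e^{\alpha t}$. Since $\eta$ is the value of the large bracket in \eqref{eq:sol} at $t=\infty$,
\[Y_t=\sigma B_t-\int_0^\infty e^{-\alpha u}\big(L(t+u)+\alpha\sigma B_{t+u}\big)\,du=O(1+t).\]
The first two claims follow by inserting $X_t=\eta e^{\alpha t}+O(1+t)$ into $a_n$ and $b_n$.

As $\eta e^{\alpha t}$ solves the homogeneous equation, $Y$ satisfies $\sigma\,dB_t=dY_t-(L(t)+\alpha Y_t)\,dt$. Hence, by \eqref{eq:parts},
\[\sigma\int_0^nY_t\,dB_t=\frac{Y_n^2-Y_0^2}{2}-\int_0^nY_t\big(L(t)+\alpha Y_t\big)\,dt=O(n^3).\]
This is the third claim, because $\int_0^n\eta e^{\alpha t}dB_t=\eta e^{\alpha n}V_n$.
\end{proof}

\begin{corollary}\label{c:exp}
Almost surely, $U_n$ and $V_n$ are $O(\sqrt{\log n})$ and
\[\Delta_n=\sigma\begin{pmatrix}U_n\\ 2\alpha V_n/\eta\end{pmatrix}+O\big(n^{H-1}\sqrt{\log n}\big).\]
\end{corollary}
\begin{proof}
We have $\E[U_{n,i}^2]\le\|\phi_i\|_\infty^2$ by \eqref{eq:iso} and $\E[V_n^2]\le v^2$ by \eqref{eq:v}, so the first assertion is Lemma \ref{l:bc}. Let $A:=\diag(1,\dots,1,\eta^2/(2\alpha))$, which is almost surely invertible. Since $-H<H-1<0$, Lemma \ref{l:path} gives $A_n=A+O(n^{H-1})$ and therefore $A_n^{-1}=A^{-1}+O(n^{H-1})$. By Proposition \ref{p:normal} and Lemma \ref{l:path},
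\[\Delta_n=\sigma\big(A^{-1}+O(n^{H-1})\big)\begin{pmatrix}U_n\\ \eta V_n+O(n^3e^{-\alpha n})\end{pmatrix},\]
and multiplying out yields the expansion.
\end{proof}

\section{Asymptotic properties of $\hat\vartheta$}\label{sec:Asympt}
We now read off the results of \cite{SW} from Corollary \ref{c:exp}. Strong consistency \cite[Theorem 5.1]{SW} comes first, and it comes with a rate.

\begin{theorem}\label{th:cons}
The estimator $\hat\vartheta$ converges almost surely to $\vartheta$. More precisely, almost surely
\[\hat\mu-\mu=O\big(n^{H-1}\sqrt{\log n}\big),\qquad \hat\alpha-\alpha=O\big(e^{-\alpha n}\sqrt{\log n}\big).\]
\end{theorem}
\begin{proof}
By Corollary \ref{c:exp}, $\Delta_n=O(\sqrt{\log n})$ almost surely.
\end{proof}

For the limit law we need to know that the average noise $U_n$, the late noise $V_n$ and the early noise $\xi_n$ become independent.

\begin{lemma}\label{l:gauss}
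Let $N_0$, $N$, $N'$ be independent standard normal variables. Then
\[(U_n,\,V_n,\,\xi_n)\stackrel{d}{\to}(\bar\phi_1N_0,\dots,\bar\phi_pN_0,\,vN,\,vN').\]
\end{lemma}
\begin{proof}
All vectors are centred Gaussian, so we only have to compare covariances. The variances of $V_n$ and $\xi_n$ are given by \eqref{eq:v}, and the other entries follow from \eqref{eq:iso}.
\begin{enumerate}
\item[(1)] Rescaling to the unit square,
\[\E[U_{n,i}U_{n,j}]=\int_0^1\!\!\int_0^1\phi_i(ns)\phi_j(nt)\kappa(t-s)\,ds\,dt\to\bar\phi_i\bar\phi_j.\]
This is Fej\'er's averaging argument. By periodicity,
\[\int_0^1\!\!\int_0^1\phi_i(ns)\phi_j(nt)h(s,t)\,ds\,dt\to\bar\phi_i\bar\phi_j\int_0^1\!\!\int_0^1h(s,t)\,ds\,dt\]
when $h$ is the indicator of a rectangle. As $\phi$ is bounded, this extends by linearity and density to all $h\in L^1([0,1]^2)$, and $h(s,t)=\kappa(t-s)$ has integral $1$.

\item[(2)] The integrands of $\xi_n$ and $V_n$ have $L^1$-norm at most $1/\alpha$. Hence both $|\E[U_{n,i}\xi_n]|$ and $|\E[U_{n,i}V_n]|$ are at most
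\[\frac{\|\phi_i\|_\infty}{\alpha n^H}\int_{-n}^n\kappa(u)\,du=\frac{2H\|\phi_i\|_\infty}{\alpha}\,n^{H-1}\to0.\]

\item[(3)] If $t-s\le n/2$, then $e^{-\alpha s}e^{-\alpha(n-t)}\le e^{-\alpha n/2}$, and otherwise $\kappa(t-s)\le\kappa(n/2)$. Therefore
\[0\le\E[\xi_nV_n]\le e^{-\alpha n/2}n^{2H}+\alpha^{-2}\kappa(n/2)\to0.\qedhere\]
\end{enumerate}
\end{proof}

We arrive at the main theorem.

\begin{theorem}\label{th:main}
As $n\to\infty$,
\[\big(n^{1-H}(\hat\mu_1-\mu_1,\dots,\hat\mu_p-\mu_p),\,e^{\alpha n}(\hat\alpha-\alpha)\big)\stackrel{d}{\to}\sigma\Big(Z_1,\dots,Z_p,\,2\alpha\frac NM\Big).\]
Here $(Z_1,\dots,Z_p)$, $N$ and $M$ are independent, $(Z_1,\dots,Z_p)$ is centred normal with covariance matrix $(\bar\phi_i\bar\phi_j)_{i,j}$, $N\sim\No(0,1)$ and
\[M\sim\No\left(\frac{\alpha^H}{\sqrt{H\Gamma(2H)}}\Big(x_0+\int_0^\infty e^{-\alpha s}L(s)\,ds\Big),\ \sigma^2\right).\]
\end{theorem}

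This is \cite[Theorem 5.3]{SW}, except that the variance of $M$ is printed there as $1$, its value for $\sigma=1$. The variance $\sigma^2$ is needed in general. Indeed, if $x_0=0$ and $\mu=0$, a change of $\sigma$ multiplies $X$ by a constant and leaves $\hat\alpha$ unchanged, so the law of $2\alpha\sigma N/M$ cannot depend on $\sigma$.

\begin{proof}
Since $\xi_n\to\xi_\infty$ almost surely, Lemma \ref{l:gauss} remains true with $\xi_\infty$ in place of $\xi_n$. Put $Z_i:=\bar\phi_iN_0$ and $M:=m/v+\sigma N'$. Together with $N$, these variables have the stated joint law, and
\[(U_n,\,V_n,\,\eta)\stackrel{d}{\to}(Z_1,\dots,Z_p,\,vN,\,vM).\]
As $M\ne0$ almost surely, the continuous mapping theorem shows that $(U_n,2\alpha V_n/\eta)$ converges in law to $(Z_1,\dots,Z_p,2\alpha N/M)$. The remainder in Corollary \ref{c:exp} tends to zero, and the theorem follows.
\end{proof}

If $\bar\phi_i=0$, then $Z_i$ vanishes and $\hat\mu_i$ converges faster \cite[Propositions 5.4 and 5.5]{SW}. We include this complement, which is not used above. The computation of the variance is a condensed form of the one in \cite{SW}. The factor $H(2H-1)$, printed there in front of the limit variable, belongs to its variance.

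\begin{proposition}\label{p:zero}
If $\bar\phi_i=0$, then $\sqrt n(\hat\mu_i-\mu_i)\stackrel{d}{\to}\No\big(0,\sigma^2H(2H-1)\tau^2\big)$, where
\[\tau^2=\int_0^1\!\!\int_0^1\phi_i(s)\phi_i(t)K(|t-s|)\,ds\,dt>0\]
and, for $0<x<1$ and with $\zeta$ the Riemann zeta function,
\begin{align*}
K(x)&=x^{2H-2}+2\sum_{l=1}^\infty\binom{2H-2}{2l}\zeta(2l+2-2H)\,x^{2l}\\
&=\frac1{\Gamma(2-2H)}\int_0^\infty\frac{u^{1-2H}}{e^u-1}\big(e^{u(1-x)}+e^{ux}-2\big)\,du.
\end{align*}
\end{proposition}
\begin{proof}
By \eqref{eq:row}, Lemma \ref{l:path} and Theorem \ref{th:cons}, almost surely
\[\sqrt n(\hat\mu_i-\mu_i)=\frac{\sigma}{\sqrt n}\int_0^n\phi_i(t)\,dB_t+O\big(n^{-1/2}\sqrt{\log n}\big).\]
Put $\beta:=2H-2\in(-1,0)$ and $d_j(x):=(j+x)^\beta+(j-x)^\beta-2j^\beta$, which is nonnegative by convexity. Cutting $[0,n]^2$ into unit squares in \eqref{eq:iso} shows that the Gaussian term has variance
\[\sigma^2H(2H-1)\int_0^1\!\!\int_0^1\phi_i(s)\phi_i(t)\Big(|t-s|^\beta+\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)d_j(|t-s|)\Big)\,ds\,dt,\]
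where the constants $-2j^\beta$ contribute nothing because $\bar\phi_i=0$. The function $K(x):=x^\beta+\sum_{j\ge1}d_j(x)$ is integrable on $(0,1)$, since $x^\beta$ and $d_1$ are, and $d_j(x)=O(j^{\beta-2})$ uniformly in $x$ for $j\ge2$. Dominated convergence gives the limit law.

The first formula for $K$ follows by summing $d_j(x)=2\sum_{l\ge1}\binom{\beta}{2l}j^{\beta-2l}x^{2l}$ over $j$. The second follows from $y^\beta=\Gamma(-\beta)^{-1}\int_0^\infty u^{-\beta-1}e^{-uy}du$ and
\[e^{-ux}+\sum_{j\ge1}e^{-uj}\big(e^{-ux}+e^{ux}-2\big)=\frac{e^{u(1-x)}+e^{ux}-2}{e^u-1}.\]
In both cases all terms are nonnegative, which justifies the interchanges.

The second formula shows that $K(x)=K(1-x)$. Thus $K(|t-s|)$ is the value at $t-s$ of the $1$-periodic extension of $K$, whose Fourier coefficients for $l\ne0$ are
\[\widehat K(l)=\int_0^1K(x)\cos(2\pi lx)\,dx=\frac2{\Gamma(2-2H)}\int_0^\infty\frac{u^{2-2H}}{u^2+(2\pi l)^2}\,du>0.\]
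By Parseval's identity, $\tau^2=\sum_{l\ne0}\widehat K(l)|\widehat{\phi_i}(l)|^2>0$.
\end{proof}

\section{Appendix}
For completeness we prove the two well-known growth bounds used above.

\begin{lemma}\label{l:growth}
Almost surely $\sup_{t\ge0}|B_t|/(1+t)<\infty$.
\end{lemma}
\begin{proof}
By continuity it suffices to consider $t\ge1$. The continuous centred Gaussian process $(s^{2H}B_{1/s})_{s>0}$ has the same covariance as $(B_s)_{s>0}$. Hence $\sup_{t\ge1}|B_t|/t$ has the same law as $\sup_{0<s\le1}|B_s|/s^{2H-1}$, which is finite because $B$ is H\"older continuous of order $2H-1<H$ on $[0,1]$.
\end{proof}

\begin{lemma}\label{l:bc}
If $G_n$ are centred normal variables with variances at most $c^2$, $c>0$, then $G_n=O(\sqrt{\log n})$ almost surely.
\end{lemma}
\begin{proof}
The Gaussian tail bound gives $P(|G_n|>2c\sqrt{\log n})\le2n^{-2}$, and the Borel-Cantelli lemma applies.
\end{proof}

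\end{document}
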